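# Arbitrarily Weak Spillback and the Price of Anarchy for Flows Over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In flows over time with spillback, congestion on one road can reduce the outflow of the roads leading into it. Israel and Sering stated that the price of anarchy (PoA) of saturated networks is at most $c\mathrm e/(c\mathrm e-1)$ if all spillback factors are at least $c>1/\mathrm e$. They asked whether this is tight and what holds for smaller $c$. We show that the statement is false and that no function of $c$ can replace it: for every $c<1$, the PoA of saturated networks with all spillback factors at least $c$ is unbounded. As usual, the PoA refers to the worst equilibrium.

We then give a sharp replacement in terms of the spillback that particles accumulate along their routes. It holds whenever the quickest flow uses the full inflow rate, needs no threshold on the spillback factors, and is tight for every value of the parameter. Under the same inflow condition, and for equilibria whose waiting times never decrease, we also recover the original bound, improve it for $c<1/(\mathrm e-1)$ and extend it to all $c>0$.

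## 1 Introduction

Drivers choose their routes for their own benefit, and the resulting traffic may clear much later than centrally routed traffic would. Flows over time make this loss measurable. Traffic is a fluid that travels from a source to a sink and queues at bottlenecks. The *price of anarchy* (PoA) compares the completion time of the worst equilibrium with that of a quickest flow.

With *spillback*, an edge that cannot accept more flow slows down the edges in front of it. The *spillback factor* of a vertex is the fraction of their outflow capacity that its incoming edges may still use. One would hope that factors close to $1$ have little effect on the PoA, at least in *saturated* networks, whose capacities have been lowered to the values used by a quickest flow. We show that this hope fails, and we identify a quantity that does control the loss.

**Related work.** Flows over time go back to Ford and Fulkerson [5], and Koch and Skutella [8] described the structure of their equilibria. Without spillback, Bhaskar, Fleischer and Anshelevich [1] proved the tight bound $\mathrm e/(\mathrm e-1)$ for saturated networks. Correa, Cristi and Oosterwijk [4] obtained it under the weaker assumption that the quickest flow uses the full inflow rate. Chen, Deng and Wang [2] recently verified the related monotonicity conjecture of [4] on a class of series-parallel networks. Cominetti, Correa and Olver [3] showed that draining queues can concentrate flow into strong pulses.

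The spillback model is due to Sering and Vargas Koch [10]. Ziemke, Sering and Nagel [11] showed that its equilibria need not reach a steady state. The closest work to ours is by Israel and Sering [7]. Their main result [7, Theorem 5] asserts the bound $c\mathrm e/(c\mathrm e-1)$ for saturated networks with minimal spillback factor $c>1/\mathrm e$. They ask whether it is tight, whether any bound exists for $c\le1/\mathrm e$, and whether the results of [4] extend to spillback. We know of no later improvement or correction.

**Contribution and outline.** Section 2 recalls the model. In Section 3 we construct, for every $c<1$, saturated networks with all spillback factors at least $c$ and arbitrarily large PoA. This refutes [7, Theorem 5] and settles the first two questions. The construction uses ties between shortest routes and concerns the worst equilibrium.

Section 4 addresses the third question, for games whose quickest flow uses the full inflow rate. We define the *accumulated spillback* of an equilibrium and determine exactly the worst ratio $B(a)$ among equilibria for which it is at most $a$. The case $a=0$ is the bound of [4]. We also locate the gap in the proof in [7]. For non-decreasing waiting times, where the gap disappears, we prove a bound for all $c>0$. Section 5 concludes, and the lemmas are proved in the appendix.

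## 2 The Model

We use the model of [7, 10].

**Flow dynamics.** A network is a directed graph $G=(V,E)$ with a source $s$ that reaches every vertex, a sink $t$ and an inflow rate $r_0>0$. Each edge has a transit time $\tau_e\ge0$, in- and outflow capacities $\nu_e^+,\nu_e^->0$ and a storage capacity $\sigma_e\in(\nu_e^+\tau_e,\infty]$. Finite data are rational, and cycles have positive transit time. As in [10], no edge enters $s$, and edges leaving $s$ have $\nu_e^+>r_0$ and $\sigma_e=\infty$.

A flow over time consists of bounded measurable rates $f_e^+,f_e^-\ge0$ with integrals $F_e^+,F_e^-$. Flow is conserved at all vertices except $t$, with supply rate $r_0$ at $s$. The queue of $e$ at time $\xi$ is $Z_e(\xi)=F_e^+(\xi-\tau_e)-F_e^-(\xi)\ge0$. The edge is *full* if $F_e^+(\xi)-F_e^-(\xi)=\sigma_e$. Put

$$b_e^+(\xi)=\begin{cases}\min\{f_e^-(\xi),\nu_e^+\}&e\text{ full},\\ \nu_e^+&\text{otherwise,}\end{cases}\qquad b_e^-(\xi)=\begin{cases}\nu_e^-&Z_e(\xi)>0,\\ \min\{f_e^+(\xi-\tau_e),\nu_e^-\}&\text{otherwise.}\end{cases}$$

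An edge is *throttled* if $f_e^-<b_e^-$ and *exhausted* if $f_e^+=b_e^+$. The flow is *feasible* if the following hold at all times.

- *Inflow:* $f_e^+\le b_e^+$ for all edges.
- *Fair allocation:* each vertex $v$ has a $c_v\in(0,1]$ with $f_e^-=\min\{b_e^-,c_v\nu_e^-\}$ for all edges entering $v$.
- *No slack:* a vertex with a throttled incoming edge has an exhausted outgoing edge.
- *No deadlock:* the full edges contain no cycle.

The largest possible $c_v$ is the *spillback factor* $c_v(\xi)$.

**Nash flows over time.** Flow entering $e$ at time $\xi$ waits for $q_e(\xi)=\min\{q\ge0:F_e^-(\xi+\tau_e+q)=F_e^+(\xi)\}$. The earliest arrival times of the particle starting at time $\theta$ satisfy

$$\ell_s(\theta)=\theta,\qquad \ell_v(\theta)=\min_{e=uv}\ \bigl(\ell_u(\theta)+\tau_e+q_e(\ell_u(\theta))\bigr).\tag{1}$$

Edges attaining the minimum are *active* for $\theta$. A feasible flow is a *Nash flow* if almost all flow uses only active edges.

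For a Nash flow and $e=uv$, write $x_e(\theta)=F_e^+(\ell_u(\theta))$ and $W_e(\theta)=q_e(\ell_u(\theta))$. We abbreviate $c_v(\ell_v(\theta))$ by $c_v$. We need the following facts from [10]; see also [7, Section 2].

- **(F1)** The functions $\ell_v$ and $x_e$ are non-decreasing and Lipschitz. Moreover $W_e=\max\{\ell_v-\ell_u-\tau_e,0\}$ and $W_e(0)=0$.
- **(F2)** For almost all $\theta$, the vector $x'(\theta)$ is an acyclic static $s$-$t$ flow of value $r_0$ on active edges, and $x'_e=f_e^+(\ell_u)\ell'_u=f_e^-(\ell_v)\ell'_v$.
- **(F3)** For almost all $\theta$ with $W_e(\theta)>0$ we have $x'_e=c_v\nu_e^-\ell'_v$.

**Games, optimal flows and the price of anarchy.** A *game* is a network together with a volume $M>0$. The last particle starts at $\Theta=M/r_0$, and a Nash flow $f$ completes at $T_f=\ell_t(\Theta)$.

The optimal completion time $T_{\rm opt}$ is the value of $T$ for which $\max_y\,(T|y|-\sum_e\tau_ey_e)=M$. Here $y$ ranges over static $s$-$t$ flows with $|y|\le r_0$ and $y_e\le\min\{\nu_e^+,\nu_e^-\}$. The PoA is the supremum of $T_f/T_{\rm opt}$ over all Nash flows.

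A game *uses the full inflow* if some maximizer $y$ for $T_{\rm opt}$ has $|y|=r_0$. In that case

$$r_0T_{\rm opt}=M+\sum_e\tau_ey_e.\tag{2}$$

It is *saturated* if, in addition, $y_e=\nu_e^-$ for all edges.

## 3 Lower Bounds on the Price of Anarchy

**Theorem 1.** *Fix $c\in(0,1)$. For every sufficiently large integer $L$ there is an acyclic saturated game such that*

1. *every feasible flow has all spillback factors at least $c$ at all times;*
2. *the price of anarchy is at least $L/2$;*
3. *every path has $O_c(L^3\log^3L)$ edges.*

The network consists of two trees. The *distributing tree* branches out from the source. If its subtrees are served one after another, later subtrees inherit the delay created on shared edges. In this way one unit of flow delays almost all leaves by about $L$.

The *collecting tree* merges into the sink and produces this order of service. Each of its edges can change its rate only slightly, but many slight biases add up, as in a repetition code. We repeat the process many times, always with fresh levels of the distributing tree and with the same collecting tree.

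**Prescribing an equilibrium.** We first reduce the task to a few inequalities. Let $\beta\in(0,1)$ be rational. A *$\beta$-plan* with horizon $M$ consists of the following rational data:

- an acyclic graph with an $s$-$t$ flow $\nu$ of value $1$ that is positive on all edges;
- a partition of the edges into *roads*, with $\tau_e=0$, and *detours*, with $\tau_e>0$, such that a road enters every vertex other than $s$;
- continuous, piecewise linear, strictly increasing functions $\ell_v$ on $[0,M]$ with $\ell_v(0)=0$ and $\ell_s(\theta)=\theta$;
- $s$-$t$ flows $x'(\theta)$ of value $1$ that are piecewise constant in $\theta$, positive on roads and zero on detours.

All functions have finitely many pieces, and derivatives are taken from the right. The *utilization* of $e=uv$ is $\kappa_e=x'_e/(\nu_e\ell'_v)$. We require:

- **(P1)** Every road $uv$ satisfies $\ell_u\le\ell_v$.
- **(P2)** Every road $e=uv$ satisfies $\kappa_e\le1$, and $\kappa_e\ge\beta$ whenever $\ell_u<\ell_v$.
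- **(P3)** Every detour $e=uv$ satisfies $\ell_v-\ell_u\le\tau_e$, with equality at $M$.

A plan defines a game with $r_0=1$ and volume $M$. Replace each road $e=uv$ by an edge $e_0$ from $u$ to a new vertex $v_e$, followed by parallel edges $e_1,e_2$ from $v_e$ to $v$. These three edges have transit time $0$ and outflow capacities $\nu_e$, $\beta\nu_e$ and $(1-\beta)\nu_e$, respectively. A detour has outflow capacity $\nu_e$. The inflow capacity of $e_1$ is $\beta\nu_e$. All other inflow capacities are $2$, and all storage capacities are infinite.

**Lemma 1.** *The game of a $\beta$-plan has the following properties.*

*(a) In every feasible flow, all spillback factors are at least $\beta$.*

*(b) Some Nash flow has the earliest arrival times $\ell_v$ on $[0,M]$. For almost every particle, its spillback factor at $v_e$ is $\kappa_e$ if the road $e=uv$ has $\ell_u<\ell_v$, and all other factors are $1$.*

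*(c) If every $s$-$t$ path has transit time at most $T^*=M+\sum_e\tau_e\nu_e$, then the game is saturated and $T_{\rm opt}=T^*$.*

The reason for (b) is that exhausting $e_1$ satisfies the no-slack condition regardless of how much flow uses $e_2$.

**Parameters and routes.** Fix a power of two $N\ge8$ such that $\gamma=N/(N-2)$ and $\beta=\gamma^{-2}$ satisfy $\beta\ge c$. Set $d=\lceil2\log_2L\rceil$ and $D=2NLd$. Let $k$ be the least odd integer with $k\ge2(N-1)^2\ln(2D\log_2N)$, and put

$$m=kD\log_2N,\qquad A=Nm,\qquad n=3LA,\qquad M=n+2A.$$

We have $n=O_c(L^2\log^2L)$ and $N^{-d}\le L^{-6}$. Hence, for large $L$,

$$2NLn\cdot N^{-d}\le 1/N.\tag{3}$$

We describe flow shares by probabilities; the construction itself is deterministic. Given a word $z\in\{0,\dots,N-1\}^D$, write its digits in binary and repeat every bit $k$ times. Then flip each of the resulting $m$ bits independently with probability $1/(1+\gamma)$. Call the resulting distribution $Q_z$, and let $Q$ be the average of all $Q_z$. The map $\operatorname{dec}$ decodes a string of $m$ bits to a word by majority votes.

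**Lemma 2.** *(a) $Q_z(\operatorname{dec}=z)\ge1/2$ for every $z$.*

*(b) Under $Q$, the decoded word is uniformly distributed.*

*(c) Under $Q$ and under every $Q_z$, each value of a bit has conditional probability in $[\frac1{1+\gamma},\frac\gamma{1+\gamma}]$, given any values of the earlier bits.*

Routes are indexed by the set $\Omega$ of $n\times m$ binary matrices. Let $P$ be the distribution on $\Omega$ whose rows $\omega_1,\dots,\omega_n$ are independent with law $Q$. Put $\theta_i=A+i$, and call $[\theta_{i-1},\theta_i)$ *stage $i$*, for $i=1,\dots,n$.

For $\varphi\in[0,1)$, let $z(\varphi)$ consist of the first $D$ digits of $\varphi$ in base $N$. For $\theta=\theta_{i-1}+\varphi$, obtain $P_\theta$ from $P$ by giving row $i$ the law $Q_{z(\varphi)}$. Outside the stages let $P_\theta=P$. For nonempty $S\subseteq\Omega$ define

$$h_S(\theta)=\int_0^\theta\frac{P_\xi(S)}{P(S)}\,d\xi .$$

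This function is strictly increasing and piecewise linear. The average of $P_\theta$ over a stage is $P$. Therefore $h_S(\theta)=\theta$ at all integers and outside the stages.

**The collecting tree.** A *cell of depth $j$* is the set of all matrices with given first $j$ columns. The cells of depth less than $m$ are vertices, and $t=\Omega$.

Each cell $S$ of depth $j\ge1$ gives a road into the cell $S^-\supset S$ of depth $j-1$. Its tail is $S$ if $j<m$. If $S=\{\omega\}$, its tail is a vertex $u(\omega)$ of the distributing tree, defined below. On this road set

$$\nu_e=P(S)/L,\qquad x'_e(\theta)=P_\theta(S).$$

A vertex $S$ of depth $j$ receives the label

$$\ell_S(\theta)=\gamma L\bigl(h_S(\theta)+(2m-j)\min\{\theta/A,1\}\bigr).\tag{4}$$

**Lemma 3.** *All these roads have utilization in $[\beta,1]$. Those between two cells satisfy (P1).*

**The distributing tree.** For a word $w$ of length $|w|\le D$ and $\varphi\in[0,1]$, let

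$$H_w(\varphi)=N^{|w|}\int_0^\varphi Q_{z(\xi)}(\operatorname{dec}\text{ begins with }w)\,d\xi .$$

Lemma 2(b) gives $H_w(1)=1$. Let $w^-$ be $w$ without its last digit. Using the classical queueing recursion (cf. Lindley [9]), define

$$R_\emptyset(\varphi)=\varphi,\qquad R_w(\varphi)=H_w(\varphi)+\max_{0\le\xi\le\varphi}\bigl(R_{w^-}(\xi)-H_w(\xi)\bigr).\tag{5}$$

These functions are continuous and piecewise linear, and they vanish at $0$.

Divide the positions $1,\dots,D$ into $2NL$ consecutive *blocks* of length $d$. A word is *admissible* if none of its completed blocks consists only of zeros. Prefixes of admissible words are admissible, and every admissible word extends to one of length $D$.

**Lemma 4.** *Let $w$ be a nonempty word.*

*(a) We have $R_w\ge R_{w^-}$ and $R'_w\ge H'_w$. Wherever $R_w>R_{w^-}$, we have $R'_w=H'_w$.*

*(b) If $w$ is admissible and $|w|=D$, then $L\le R_w(1)\le D+1$.*

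We build the tree in $n$ steps. Each vertex $v$ carries a set $S_v\subseteq\Omega$ and a function $\lambda_v$. Initially there is only a root $o$, with $S_o=\Omega$ and $\lambda_o(\theta)=\theta$.

In step $i$ we *extend* each current leaf $u$ that has $\lambda_u(\theta_i)<A+Li$. For every nonempty admissible word $w$ we add a vertex $(u,w)$ as a child of $(u,w^-)$, where $(u,\emptyset)=u$. We set

$$S_{(u,w)}=\{\omega\in S_u:\operatorname{dec}(\omega_i)\text{ begins with }w\},\qquad \lambda_{(u,w)}(\theta)=\lambda_u(\theta)+R_w(\varphi)-\varphi,$$

where $\varphi=\min\{\max\{\theta-\theta_{i-1},0\},1\}$.

If $v$ exists after step $i$, then $S_v$ depends only on rows $1,\dots,i$, and $\lambda_v$ has slope $1$ from $\theta_i$ on. Every $\lambda_v$ equals $\theta$ on $[0,A]$. Let $U$ be the union of the sets $S_u$ over the leaves of the final tree.

**Lemma 5.** *The final tree has the following properties.*

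*(a) If $v$ has parent $v^-$, then $\lambda_v\ge\lambda_{v^-}$ and $\lambda'_v\ge h'_{S_v}$. Wherever $\lambda_v>\lambda_{v^-}$, we have $\lambda'_v=h'_{S_v}$.*

*(b) For $0\le i\le n$, all vertices satisfy $\lambda_v(\theta_i)\le A+Li+D$, and all leaves satisfy $\lambda_v(\theta_i)\ge A+Li$.*

*(c) All vertices satisfy $P(U\mid S_v)\ge1/\gamma$.*

Let $\ell_v=\gamma\lambda_v$ and $\eta=(1-1/L)/P(U)$. The tree edges, directed away from $o$, are roads, and so is an additional edge $so$. On the road entering $v$ set

$$\nu_e=P(S_v)/L+\eta\,P(S_v\cap U),\qquad x'_e(\theta)=P_\theta(S_v).$$

Let $u(\omega)$ be the deepest vertex whose set contains $\omega$. It is unique because siblings have disjoint sets. Finally, join each leaf $u$ to $t$ by a detour with

$$\nu_e=\eta\,P(S_u),\qquad\tau_e=\ell_t(M)-\ell_u(M).$$

*Proof of Theorem 1.* We check that these data form a $\beta$-plan. The graph is acyclic and all data are rational. The labels are strictly increasing by (4) and Lemma 5(a).

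Each $\omega$ determines a path from $s$ to $u(\omega)$ and then through the cells containing $\omega$ to $t$. The flow $x'(\theta)$ sends $P_\theta(\omega)$ along this path. The flow $\nu$ sends $P(\omega)/L$ along it, and in addition $\eta P(S_u)$ to each leaf $u$ and over its detour. Both flows have value $1$.

*Roads of the distributing tree.* For the road $e$ entering $v$, Lemma 5(c) gives

$$\frac{\nu_e}{P(S_v)}=\frac1L+\Bigl(1-\frac1L\Bigr)\frac{P(U\mid S_v)}{P(U)}\in[\gamma^{-1},\gamma].$$

Moreover,

$$\kappa_e=\frac1\gamma\cdot\frac{P(S_v)}{\nu_e}\cdot\frac{h'_{S_v}}{\lambda'_v}.$$

So (P1) and (P2) follow from Lemma 5(a). The road $so$ has $\ell_s\le\ell_o$ and utilization $1/\gamma$.

*The remaining roads.* By Lemma 3, only (P1) for the roads between the two trees is left. It suffices to show

$$\lambda_v(\theta)\le L\bigl(h_S(\theta)+(m+1)\min\{\theta/A,1\}\bigr)$$

for every tree vertex $v$ and every cell $S$. On $[0,A]$ this holds since $\lambda_v=h_S=\theta$. On $[\theta_{i-1},\theta_i]$, Lemma 5(b) and $D\le m$ give

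$$\lambda_v(\theta)\le A+Li+D\le L(\theta_{i-1}+m+1)\le L(h_S(\theta)+m+1).$$

After $\theta_n$ the two sides have slopes $1$ and $L$.

*Detours.* For a leaf $u$ put

$$\Delta(\theta)=\frac{\ell_t(\theta)-\ell_u(\theta)}\gamma=L\theta+2mL\min\{\theta/A,1\}-\lambda_u(\theta).$$

On $[0,A]$ this function increases to $\Delta_0=(L-1)A+2mL$. By Lemma 5(b), it is at most $\Delta_0+L$ during the stages, and $\Delta_0-D\le\Delta(\theta_n)\le\Delta_0$. On $[\theta_n,M]$ it increases by $(L-1)A\ge D+L$. It therefore attains its maximum at $M$, which is (P3). Since $N\ge8$,

$$0<\tau_e\le\gamma\,(2LA+2mL)\le\tfrac43\cdot\tfrac94\,LA=n\le M.$$

*Conclusion.* A path contains at most one detour, so its transit time is at most $M$. The detours have total capacity less than $1$. By Lemma 1(c), the game is saturated and $T_{\rm opt}\le2M$. By Lemma 1(b) and (4), some Nash flow has $T_f=\ell_t(M)\ge LM$. Lemma 1(a) gives the first claim of the theorem. Finally, every path has at most $2(1+nD+m)=O_c(L^3\log^3L)$ edges. ∎

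The throttling in this construction is triggered by inflow capacities. The amount of flow on each edge stays bounded in the constructed equilibrium. It therefore remains an equilibrium, with the same spillback factors, under sufficiently large finite storage capacities.

## 4 Upper Bounds on the Price of Anarchy

Throughout this section, $f$ is a Nash flow in a game that uses the full inflow. The game need not be saturated. We start from two lemmas that follow the approach of [1, 4].

**Lemma 6** (cf. [4]). *We have $\Theta\le T_{\rm opt}$ and $r_0(T_f-T_{\rm opt})\le\sum_e\nu_e^-W_e(\Theta)$.*

For an edge $e=uv$ with $x'_e>0$, both $\ell'_u$ and $\ell'_v$ are positive by (F2). Write $\pi_e=\ell'_u/\ell'_v$.

**Lemma 7** (cf. [7, proof of Lemma 8]). *For almost all $\theta$, edges with $x'_e=0$ satisfy $W'_e\le0$, and edges $e=uv$ with $x'_e>0$ satisfy $c_v\nu_e^-W'_e=x'_e(1-\pi_e)$. Moreover,*

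$$\int_0^\Theta\sum_{e:\,x'_e>0}x'_e\ln\frac1{\pi_e}\,d\theta\le M\ln\frac{T_f}\Theta .$$

The proof of [7, Lemma 8] uses the estimate $c\sum_e\nu_e^-W'_e\le\sum_{e=uv}c_v\nu_e^-W'_e$. This does not follow from $c\le c_v$ when some waiting times decrease. Theorem 1 shows that the gap cannot be closed in general.

### 4.1 A Tight Bound in Terms of Accumulated Spillback

Let $\psi(c)=1/c-1+\ln c$. This function decreases on $(0,1]$ and satisfies $0\le\psi(c)\le(1-c)^2/c$. The *accumulated spillback* of $f$ is

$$a(f)=\frac1M\int_0^\Theta\sum_{e=uv}x'_e\,\psi(c_v)\,d\theta .$$

In words, each particle adds up $\psi(c_v)$ over the vertices it visits, and $a(f)$ is the average of these sums. For $a\ge0$ define

$$B(a)=\begin{cases}\dfrac{\mathrm e}{\mathrm e-\mathrm e^{a}}&\text{if }a\le1-\ln2,\\[2mm] \text{the solution }B\ge2\text{ of }B-1-\ln B=a&\text{if }a\ge1-\ln2.\end{cases}$$

**Theorem 2.** *Let $a\ge0$. In a game that uses the full inflow, every Nash flow with $a(f)\le a$ satisfies $T_f\le B(a)\,T_{\rm opt}$. For every $a$, the constant $B(a)$ is best possible, even among saturated games.*

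*Proof.* The function $\pi\mapsto(1-\pi)/c+\ln\pi$ on $(0,\infty)$ has its maximum $\psi(c)$ at $\pi=c$. By Lemma 7, edges with $x'_e>0$ therefore satisfy

$$\nu_e^-W'_e\le x'_e\bigl(\ln(1/\pi_e)+\psi(c_v)\bigr),$$

whatever the sign of $W'_e$. Sum over the edges, integrate, and apply Lemmas 6 and 7. This gives $T_f-T_{\rm opt}\le\Theta\,(a+\ln(T_f/\Theta))$. With $\rho=T_f/T_{\rm opt}$ and $\alpha=\Theta/T_f\le1/\rho$, it reads

$$1-1/\rho\le\alpha\bigl(a+\ln(1/\alpha)\bigr).\tag{6}$$

The right-hand side increases up to $\alpha=\mathrm e^{a-1}$, where it takes its maximum $\mathrm e^{a-1}$. This proves the bound for $a\le1-\ln2$.

For larger $a$ let $B=B(a)$, so that $\mathrm e^{a-1}=\mathrm e^{B-2}/B\ge1/B$. Suppose $\rho>B$. Then $\alpha\le1/\rho<\mathrm e^{a-1}$, and we may replace $\alpha$ by $1/\rho$ in (6). This yields $\rho-1-\ln\rho\le a$, contradicting $\rho>B$.

For tightness, we put one throttled road in front of a variant of the known worst case without spillback (see [4, 8]). Take rationals $1\le\mu_0<\dots<\mu_j\le\mathrm e\mu_0$ and let $M=1$. The vertices are $s,v_0,\dots,v_j=t$, with $\ell_{v_i}(\theta)=\mu_i\theta$. The road $sv_0$ has capacity $1$. From $v_{i-1}$ to $v_i$ there is a road of capacity $1/\mu_i$, and a detour of capacity $1-1/\mu_i$ and transit time $\mu_i-\mu_{i-1}$. All roads have $x'_e=1$.

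The first road has utilization $1/\mu_0$ and all others have utilization $1$. So this is a $\beta$-plan for $\beta=1/(2\mu_0)$. Lemma 1 gives a Nash flow with $T_f=\mu_j$ and $a(f)=\mu_0-1-\ln\mu_0$. Furthermore,

$$T^*=1+\mu_j-\mu_0-\sum_{i=1}^j\Bigl(1-\frac{\mu_{i-1}}{\mu_i}\Bigr).$$

The sum is at most $\ln(\mu_j/\mu_0)\le1$. Hence the longest transit time $\mu_j-\mu_0$ is at most $T^*$. The game is thus saturated, with $T_{\rm opt}=T^*$.

Let $\mu\ge1$ solve $\mu-1-\ln\mu=a$, and let $\mu_0\in[1,\mu]$ tend to $\mu$. Then $a(f)\le a$.

- If $a\ge1-\ln2$, take $j=0$. The ratio is $\mu_0$, which tends to $B(a)$.
- Otherwise $\mu<2<\mathrm e^{1-a}\le\mathrm e$. Let $\mu_j$ increase to $\mathrm e^{1-a}$, and let $\max_i(\mu_i-\mu_{i-1})$ tend to $0$. Then $T^*$ tends to $1+\mathrm e^{1-a}-\mu-(1-a-\ln\mu)=\mathrm e^{1-a}-1$. The ratio again tends to $B(a)$. ∎

**Corollary 1.** *Suppose a game uses the full inflow and all its Nash flows have spillback factors at least $c>0$. If every $s$-$t$ path contains at most $K$ vertices at which these factors can be less than $1$, then*

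$$\mathrm{PoA}\le B(K\psi(c))\le2+2K(1-c)^2/c.$$

*Proof.* Decomposing $x'$ into paths gives $a(f)\le K\psi(c)$. The inequality $\ln B\le B/2$ gives $B(a)\le2+2a$. ∎

Fix $c<1$ and consider saturated games with factors at least $c$ and at most $K$ edges per path. By Theorem 1 and Corollary 1, their worst PoA lies between $\Omega(K^{1/3}/\log K)$ and $O(K)$.

### 4.2 Bound for Non-Decreasing Waiting Times

If no waiting time decreases, the estimate used in [7] is valid. The minimal spillback factor then gives a bound for all $c>0$.

**Theorem 3.** *Let $f$ be a Nash flow in a game that uses the full inflow. Suppose that its spillback factors are at least $c>0$ and that every $W_e$ is non-decreasing on $[0,\Theta]$. Then*

$$\frac{T_f}{T_{\rm opt}}\le\begin{cases}\dfrac{c\mathrm e}{c\mathrm e-1}&\text{if }c\ge1/(\mathrm e-1),\\[2mm] \rho_c&\text{if }c<1/(\mathrm e-1),\end{cases}$$

*where $\rho_c>\mathrm e$ solves $c(\rho_c-1)=\ln\rho_c$. For $1/\mathrm e<c<1/(\mathrm e-1)$ we have $\rho_c<c\mathrm e/(c\mathrm e-1)$.*

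*Proof.* Since $W'_e\ge0$, Lemma 7 gives $c\,\nu_e^-W'_e\le x'_e(1-\pi_e)\le x'_e\ln(1/\pi_e)$ if $x'_e>0$, and $W'_e=0$ otherwise. With $\rho$ and $\alpha\le1/\rho$ as before, Lemmas 6 and 7 yield

$$1-\frac1\rho\le\frac\alpha c\ln\frac1\alpha\le\frac1{c\mathrm e}.$$

This proves the first case.

In the second case we may assume $\rho>\mathrm e$. Then $\alpha\ln(1/\alpha)\le(\ln\rho)/\rho$, so $c\le(\ln\rho)/(\rho-1)$. The right-hand side is strictly decreasing in $\rho$, and hence $\rho\le\rho_c$.

The last claim follows from $1-1/\rho_c=(\ln\rho_c)/(c\rho_c)<1/(c\mathrm e)$. ∎

## 5 Conclusions

On saturated networks, the PoA is at most $\mathrm e/(\mathrm e-1)$ if all spillback factors equal $1$, and it is unbounded as soon as any smaller factor is allowed. For games that use the full inflow, the spillback accumulated along the routes determines the worst-case loss exactly.

Our lower bound selects one equilibrium among many. We do not know whether there are saturated networks with factors close to $1$ in which every equilibrium is arbitrarily slow. The exact growth of the PoA in the number of edges per path is also open, as is the tightness of Theorem 3 for $c<1$.

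## A Proofs of Section 3

**Proof of Lemma 1.** The outflow capacities form an acyclic flow of value $1$. Hence flow reaches each vertex at rate at most $1$, and only edges of type $e_1$ can be exhausted. No edge is ever full.

(a) By the no-slack condition, a factor below $1$ can occur only at a vertex $v_e$, with $e_0$ throttled and $e_1$ exhausted. In that case $c_{v_e}\nu_e=f^-_{e_0}\ge f^+_{e_1}=\beta\nu_e$.

(b) Extend the plan beyond $M$ by $\ell'_v=1$ and $x'=\nu$. Conditions (P1) and (P2) persist, and every detour $uv$ has $\ell_v=\ell_u+\tau_e$ from $M$ on. Each $\ell_v$ is now a bijection of $[0,\infty)$. Put $x_e(\theta)=\int_0^\theta x'_e$.

For a plan edge $e=uv$, define the flow on $e_0$, or on $e$ itself if it is a detour, by

$$F^+(\ell_u(\theta))=F^-(\ell_v(\theta))=x_e(\theta),$$

with right-continuous rates. Send $\min\{f^-_{e_0},\beta\nu_e\}$ through $e_1$ and the rest through $e_2$. Since $f^-_{e_0}=\kappa_e\nu_e\le\nu_e$, these two edges pass on their inflow without a queue. The same holds for the detours, which carry rate $0$ and later rate $\nu_e$. None of these edges is throttled.

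At time $\ell_v(\theta)$, the rates at a plan vertex $v$ are those of $x'(\theta)$ divided by $\ell'_v(\theta)$. So flow is conserved. The inflow condition holds by construction.

Consider $e_0$ at time $\xi=\ell_v(\theta)$. Its queue is $x_e(\ell_u^{-1}(\xi))-x_e(\theta)$. This is nonnegative by (P1), and positive exactly if $\ell_u(\theta)<\ell_v(\theta)$. By piecewise linearity there are two cases.

- Suppose $\ell_u=\ell_v$ on some interval $[\theta,\theta+\varepsilon)$. Then the queue is empty and outflow equals inflow, so $e_0$ is not throttled.
- Suppose $\ell_u<\ell_v$ on some interval $(\theta,\theta+\varepsilon)$. Then $\kappa_e(\theta)\ge\beta$, so $e_1$ is exhausted. The queue is positive or starts to grow, so $f^-_{e_0}\le b^-_{e_0}$. Fair allocation thus holds with factor $\kappa_e(\theta)$. If the queue is positive, this is the spillback factor.

The flow is therefore feasible. Since $F^-_{e_0}$ is strictly increasing, flow entering $e_0$ at time $\ell_u(\theta)$ waits exactly $\ell_v(\theta)-\ell_u(\theta)$. Put $\ell_{v_e}=\ell_v$. By (P3), and because a road enters every plan vertex other than $s$, the labels solve (1). The solution is unique in an acyclic graph. All edges arising from roads are always active, and detours are active whenever they are used. Hence the flow is a Nash flow.

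(c) Let $y$ be a feasible static flow. Then $\nu^--y$ is a nonnegative flow in an acyclic graph, so it decomposes into $s$-$t$ paths. Adding flow on a path $p$ changes the objective for $T^*$ at rate $T^*-\tau_p\ge0$. Thus $\nu^-$ is a maximizer. Its objective value is $T^*-\sum_e\tau_e\nu_e=M$. ∎

**Proof of Lemma 2.** (a) A bit stays correct with probability $\frac\gamma{1+\gamma}=\frac12+\frac1{2(N-1)}$. By Hoeffding's inequality [6], the mean of $k$ independent $0/1$ variables falls at least $\delta$ below its expectation with probability at most $\exp(-2k\delta^2)$. So one vote fails with probability at most

$$\exp\Bigl(-\frac{k}{2(N-1)^2}\Bigr)\le\frac1{2D\log_2N}.$$

A union bound over the $D\log_2N$ votes proves the claim.

(b) In binary, the decoded word is the sum modulo $2$ of a uniform word $z$ and an error vector independent of $z$.

(c) Under $Q_z$ the bits are independent, and their probabilities are endpoints of the interval. A conditional probability under $Q$ is a convex combination of these values. ∎

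**Proof of Lemma 3.** Consider the road given by a cell $S$ of depth $j$.

On $[0,A)$ its utilization is $\gamma^{-1}\bigl(1+(2m-j+1)/A\bigr)^{-1}$. This lies in $[\beta,1]$ because $1+2m/A=1+2/N\le\gamma$. After $\theta_n$ the utilization is $\gamma^{-1}$. In stage $i$ it is

$$\kappa_e=\frac1\gamma\cdot\frac{P_\theta(S\mid S^-)}{P(S\mid S^-)}.$$

The rows are independent under both measures, so all factors except that of row $i$ cancel. By Lemma 2(c), the remaining ratio lies in $[\gamma^{-1},\gamma]$.

Now let $j<m$. On $[0,A]$ we have $h_S=h_{S^-}$, so (4) gives $\ell_S\le\ell_{S^-}$. For $\theta\ge A$,

$$\ell_{S^-}-\ell_S=\gamma L\,(1+h_{S^-}-h_S)\ge0,$$

because both $h_S(\theta)$ and $h_{S^-}(\theta)$ lie between $\lfloor\theta\rfloor$ and $\lceil\theta\rceil$. ∎

**Proof of Lemma 4.** (a) Choosing $\xi=\varphi$ in (5) gives $R_w\ge R_{w^-}$. The difference $R_w-H_w$ is the running maximum of $R_{w^-}-H_w$. It is therefore non-decreasing, and it is locally constant wherever $R_w>R_{w^-}$.

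(b) By (a), all the functions $R_w$ are increasing. So (5) gives $R_w(1)\le1+R_{w^-}(1)$, and the upper bound follows by induction.

For the lower bound, let $w^{(j)}$ be the prefix of length $j$ of $w=w_1\dots w_D$. Put $\varphi_j=\sum_{i\le j}w_iN^{-i}$. For $\xi\in[\varphi_{j-1},\varphi_j)$, the word $z(\xi)$ begins with $w^{(j-1)}$. By Lemma 2(a), $H_{w^{(j-1)}}$ increases on this interval by at least

$$N^{j-1}\cdot\tfrac12\cdot w_jN^{-j}=\frac{w_j}{2N}.$$

Using (a) and $R_\emptyset=H_\emptyset$, we obtain

$$R_{w^{(j)}}(\varphi_j)\ \ge\ R_{w^{(j-1)}}(\varphi_j)\ \ge\ R_{w^{(j-1)}}(\varphi_{j-1})+\frac{w_j}{2N}.$$

Hence $R_w(1)\ge\sum_jw_j/(2N)$. Each of the $2NL$ blocks contains a nonzero digit, so this is at least $L$. ∎

**Proof of Lemma 5.** (a) Let $v=(u,w)$ be added in step $i$. Then $\lambda_v-\lambda_{v^-}=R_w(\varphi)-R_{w^-}(\varphi)\ge0$. We prove the statements on derivatives by induction over the steps. The root has $\lambda'_o=h'_\Omega=1$.

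- Before stage $i$ we have $\lambda_v=\lambda_{v^-}=\lambda_u$. Row $i$ has law $Q$ and is independent of the earlier rows. Hence $h'_{S_v}=h'_{S_u}\le\lambda'_u=\lambda'_v$.
- In stage $i$ we have $\lambda'_u=1$ and $P_\theta(S_u)=P(S_u)$. Also $P(S_v)=N^{-|w|}P(S_u)$. Thus $\lambda'_v=R'_w$ and $h'_{S_v}=H'_w$, and Lemma 4(a) applies.
- After stage $i$ we have $\lambda'_v=h'_{S_v}=1$.

(b) We first show by induction that the leaves present after step $i$ satisfy both bounds at $\theta_i$. This is clear for $i=0$.

A leaf $u$ that is not extended in step $i$ satisfies the lower bound by definition. It satisfies the upper bound because $\lambda_u(\theta_i)=\lambda_u(\theta_{i-1})+1$. For a new leaf $v=(u,w)$, Lemma 4(b) gives

$$\lambda_v(\theta_i)=\lambda_u(\theta_{i-1})+R_w(1)\ge A+Li,\qquad \lambda_v(\theta_i)=\lambda_u(\theta_i)+R_w(1)-1\le A+Li+D.$$

Later descendants of these leaves have the same value at $\theta_i$. This covers all final leaves. Every remaining vertex is an ancestor of a leaf present after step $i$, so it satisfies the upper bound by (a).

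(c) Let $v=(u,w)$ be added in step $i$. For the root, take $i=1$ and $w=\emptyset$. A matrix $\omega\in S_v$ lies in $U$ if the words $\operatorname{dec}(\omega_i),\dots,\operatorname{dec}(\omega_n)$ are all admissible. Conditioned on $S_v$, their digits not fixed by $w$ are independent and uniform, by Lemma 2(b).

No block completed within $w$ is zero. At most one block is partly fixed, and it is zero with probability at most $1/N$. Each of the at most $2NLn$ other blocks is zero with probability $N^{-d}$. By (3), $P(U\mid S_v)\ge1-2/N=1/\gamma$. ∎

## B Proofs of Section 4

**Proof of Lemma 6.** The first claim follows from (2). Since $y$ is a flow of value $r_0$,

$$\sum_{e=uv}y_e\bigl(\ell_v(\Theta)-\ell_u(\Theta)\bigr)=r_0T_f-M.$$

Combining this with (2), (F1) and $0\le y_e\le\nu_e^-$ gives

$$r_0(T_f-T_{\rm opt})=\sum_{e=uv}y_e\bigl(\ell_v(\Theta)-\ell_u(\Theta)-\tau_e\bigr)\le\sum_e\nu_e^-W_e(\Theta).\qquad∎$$

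**Proof of Lemma 7.** We use that the derivative of a Lipschitz function vanishes almost everywhere on any given level set.

Almost everywhere on $\{W_e=0\}$ we thus have $W'_e=0$. If in addition $x'_e>0$, then $e$ is active and $\ell_v-\ell_u=\tau_e$. For almost all such $\theta$ this gives $\pi_e=1$, and the claimed identity holds.

Where $W_e>0$, (F1) and (F3) give $W'_e=\ell'_v-\ell'_u$ and $x'_e=c_v\nu_e^-\ell'_v$. If $x'_e>0$, the identity follows. Otherwise $\ell'_v=0$, and so $W'_e\le0$.

Finally, conservation of $x'$ and $\ell'_s=1$ imply

$$\sum_{e=uv:\,x'_e>0}x'_e\,(\ln\ell'_v-\ln\ell'_u)=r_0\ln\ell'_t .$$

By Jensen's inequality,

$$r_0\int_0^\Theta\ln\ell'_t\,d\theta\le M\ln\frac{\ell_t(\Theta)-\ell_t(0)}\Theta\le M\ln\frac{T_f}\Theta.\qquad∎$$
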